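# JetProto: Polynomial-Time Compression of Gaussian Kernel Classifiers to Õ(ε^(−6/5)) Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel classifier stores its training set, which is often too large for the device that must run it. ProtoNN and related methods replace the training set by a few learned prototypes with learned labels, but their training has no worst-case guarantee. We give such a guarantee for a new algorithm, JetProto. Its input is any Gaussian kernel score whose coefficients have total absolute value at most one. In randomized polynomial time it returns $\tilde O(\varepsilon^{-6/5})$ prototypes with signed labels that, with high probability, reproduce the score within $\varepsilon$ at every point of $\mathbb R^d$. Nothing is assumed about the data, the dimension or the bandwidth. The best earlier polynomial-time bound is $\tilde O(\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\})$, which is essentially optimal for methods that select training points. We improve it by a power of $1/\varepsilon$ whenever $d\ge\varepsilon^{-c}$ for a fixed $c>0$. Every method needs $\Omega(1/\varepsilon)$ prototypes, and we do not close the remaining gap.

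## 1. Introduction

On a small device, the cost of a kernel or smoothed nearest neighbor classifier is governed by the number of points it stores. ProtoNN (Gupta et al., 2017) reduces this number by treating both the points and their labels as parameters to be learned. The resulting models are small and accurate in experiments. Their analysis, however, covers only two prototypes with fixed labels and data from two separated Gaussians. The general question behind the method remains: how few prototypes can an *efficient* algorithm guarantee on *arbitrary* data?

We ask that the compressed score be within $\varepsilon$ of the original at every query. Every prediction with a score gap above $2\varepsilon$ is then preserved, even if the test distribution shifts or an adversary inspects the model. Three difficulties arise.

a) *Selection is not enough.* In high dimension, a model built from training points can need $\Omega(\varepsilon^{-2})$ of them (Phillips & Tai, 2020). This is no better than random sampling.

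b) *Moving prototypes is non-convex.* Even locating the worst query for a given model means globally maximizing a signed mixture of Gaussians.

c) *There are too many queries.* A union bound over $\mathbb R^d$ loses a factor $\sqrt d$.

JetProto overcomes them with three ideas.

a) *Fit the sampling error with derivatives.* We subsample the data and fit the error by ridge regression. The features are Gaussians at $T^3$ sampled points, their first derivatives at $T^2$ points, and their second derivatives at $T$ points. First derivatives describe small moves of prototypes. Second derivatives control the side effects of those moves.

b) *Project the expensive terms.* A principal subspace of dimension $T^2$ limits the rank of each second derivative. Finite differences then turn the whole fit into $O(T^3)$ ordinary prototypes.

c) *Never search for the worst query.* We show that two operator inequalities bound the uniform error of a random fit, up to logarithms. The Leibniz rule shows that our regression satisfies them.

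The error is $\tilde O(T^{-5/2})$, which gives the exponent $6/5$ for scores of total coefficient mass at most one (Theorem 1). Higher derivatives improve on the coreset bound in every dimension that is at least a fixed power of $1/\varepsilon$ (Theorem 2). The output is a ProtoNN model. The training procedure is different from ProtoNN's, and our results are purely theoretical.

## 2. Related Works

Earlier work on shrinking kernel predictors falls into three groups.

The first selects a *coreset* of training points. Sampling (Lopez-Paz et al., 2015) and herding (Bach et al., 2012) give size $O(\varepsilon^{-2})$. Phillips & Tai (2020) use discrepancy to obtain $O(\varepsilon^{-1}\sqrt{d\log(1/\varepsilon)})$ in polynomial time. They also prove a lower bound of $\Omega(\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\})$ for subsets. Karnin & Liberty (2019), Tai (2022) and Bozzai & Rothvoss (2023) sharpen the logarithmic factor in various regimes. The same $\sqrt d/\varepsilon$ rate governs attention coresets (Liberty et al., 2026). To our knowledge, no better polynomial-time uniform bound has been published for Gaussian prototypes, even with free positions and labels.

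The second group *learns* the points. It includes reduced set methods (Burges, 1996), stochastic neighbor compression (Kusner et al., 2014) and ProtoNN. These rely on local optimization. Maalouf et al. (2023) prove that small distilled sets exist for kernel ridge regression, with size governed by an effective dimension.

The third group changes the form of the predictor. For example, Mahabadi et al. (2026) answer any fixed query in time $\tilde O(d+\varepsilon^{-2})$ using random features.

Several of our ingredients are borrowed. Regression onto sampled kernel functions is the Nyström method, applied to kernel means by Chatalic et al. (2022). Combining a regression with an independent sample resembles control functionals (Oates et al., 2017). Expansions in derivatives of Gaussians underlie the fast Gauss transform (Greengard & Strain, 1991). Our clustering step is ball growing (Awerbuch & Peleg, 1990).

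Lemma 1 belongs to the study of injective norms of random tensors (Latała, 2006; Bandeira et al., 2024; Aden-Ali, 2025). Those bounds involve variances of derivatives of all orders. Ours needs only orders zero and one, but assumes that they are bounded as operators. The main new step is Lemma 2, which produces such operator bounds with few prototypes.

## 3. Problem Formulation

After rescaling the data, any Gaussian kernel becomes $K(x,y)=e^{-|x-y|^2/2}$. We are given a score

$$f(x)=\sum_{i=1}^n\alpha_iK(x,x_i),\qquad x_i\in\mathbb R^d,\qquad \sum_i|\alpha_i|\le1. \tag{1}$$

We seek prototypes $b_j\in\mathbb R^d$ and labels $z_j\in\mathbb R$ such that

$$\sup_{x\in\mathbb R^d}\Big|f(x)-\sum_jz_jK(x,b_j)\Big|\le\varepsilon. \tag{2}$$

The sum in (2) is a ProtoNN score with projection $W=I$. Several classes are handled one score at a time.

**Feature space.** Let $\mathcal F$ be the Fock space (Bargmann, 1961) of real power series $h(u)=\sum_\nu h_\nu u^\nu$ on $\mathbb R^d$ with $\|h\|^2=\sum_\nu\nu!\,h_\nu^2<\infty$. Put $e_y(u)=e^{\langle y,u\rangle}$ and $\kappa_y=e^{-|y|^2/2}e_y$. Then

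$$\langle h,u^\nu e_y\rangle=\partial^\nu h(y),\qquad \langle\kappa_x,\kappa_y\rangle=K(x,y).$$

An element $h\in\mathcal F$ represents the score $\hat h(x)=\langle h,\kappa_x\rangle=e^{-|x|^2/2}h(x)$.

**Jets.** The jet of order $j$ at a point $b$ is the vector

$$D_b^jh=\Big(e^{-|b|^2/2}\,\partial^\nu h(b)/\sqrt{\nu!}\Big)_{|\nu|=j}.$$

Its adjoint sends a vector $c$ to $p\,\kappa_b$, where $p=\sum_{|\nu|=j}c_\nu u^\nu/\sqrt{\nu!}$ satisfies $\|p\|=|c|$.

**Conventions.** The accuracy $\varepsilon$ and the failure probability $\delta$ lie in $(0,1/2]$. Jet orders are bounded by a constant. Set

$$\ell=\lceil C\ln(1/(\varepsilon\delta))\rceil,\qquad \rho=3\ell^2,$$

where $C$ is sufficiently large. The symbols $\lesssim$ and $\tilde O$ hide factors polynomial in $\ell$. All constants depend only on the bound on the jet order. Running times count real arithmetic, exponentials and standard linear algebra.

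## 4. Algorithm

Algorithm 1 treats one cluster of radius $\rho$, centered at the origin. The cluster is a finitely supported distribution $\mu$ of pairs $(y,s)$ with $|y|\le\rho$ and $s=\pm1$. Its score is $\hat\varphi$, where $\varphi=\mathbb E_\mu[s\kappa_y]$.

> **Algorithm 1. JetProto on one cluster**
>
> **Input:** $\mu$ and integers $m\ge1$, $T\ge2$, $1\le k\le d$.
>
> 1. Rotate so that $\mathbb E[yy^\top]$ is diagonal with decreasing entries. Call the first $k$ coordinates the *head* and the rest the *tail*, and write $y=y_\parallel+y_\perp$. For $i=0,1$, let $P_i$ be the orthogonal projection of $\mathcal F$ onto the span of the monomials of degree at most $i$ in the tail.
> 2. Let $J\ge0$ be the least integer with $T^{J+1}\ge m$. Draw independent i.i.d. samples from $\mu$: a sample $S$ of size $m$, and *anchor* sets $A_j$ of size $m_j=\lceil m/T^j\rceil$ for $0\le j\le J$.
> 3. Put $\varphi_S=\frac1m\sum_{(y,s)\in S}s\kappa_y$ and $Dh=(D_b^jP_1h)_{0\le j\le J,\ b\in A_j}$.
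> 4. Compute $c=\arg\min_c\ \|\varphi-\varphi_S-D^*c\|^2+|c|^2$.
>
> **Output:** $\psi=\varphi_S+D^*c$.

Comparison with $c=0$ shows that $|c|\le2$.

**From jets to prototypes.** An anchor $b\in A_j$ contributes $P_1(p\kappa_b)$ to $\psi$, where $p$ is homogeneous of degree $j$ and $\|p\|\le2$. Let $p_0$ and $p_1$ be the parts of $p$ of tail degree $0$ and $1$. The score of this contribution is

$$e^{-|b_\perp|^2/2}\,K(x,b_\parallel)\,\big[p_0(x)+p_1(x)+p_0(x)\langle b_\perp,x\rangle\big]. \tag{3}$$

For $j\ge1$, every monomial of $p_0+p_1$ is divisible by a head monomial of degree $j-1$. So for every $j$, the bracket is a sum of at most $2k^{\max(j-1,0)}$ products. Each product has at most $j+1$ linear factors $\langle a,x\rangle$, with $|a|\le\rho$.

Replace each factor by $(e^{\tau\langle a,x\rangle}-1)/\tau$, where $0<\tau\le\rho^{-2}$. Since $K(x,b)e^{\langle a,x\rangle}$ is a constant multiple of $K(x,b+a)$, each product becomes at most $2^{j+1}$ prototypes. The inequality $|(e^{\tau v}-1)/\tau-v|\le\tau v^2e^{\tau|v|}$ and the decay of $K(x,b_\parallel)$ show that the error per product is $\lesssim\tau$ on all of $\mathbb R^d$. An inverse-polynomial $\tau$ makes the total error negligible, at the price of polynomially large labels. The number of prototypes is

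$$O\Big(m+\sum_{j=1}^Jm_jk^{j-1}\Big). \tag{4}$$

**Preprocessing.** Given (1), sample $n_0=O(\varepsilon^{-2}\log(1/\delta))$ points with probabilities proportional to $|\alpha_i|$. Give each the coefficient $\operatorname{sign}(\alpha_i)\|\alpha\|_1/n_0$. By Hoeffding's inequality in $\mathcal F$, this changes $f$ uniformly by at most $\varepsilon/4$, except with probability $\delta/2$.

Now work in the span of the sampled points. A query component orthogonal to this span multiplies both scores by the same factor, which is at most one. We may therefore assume $d\le n_0\le\delta e^\ell/2$.

**Splitting into clusters.** We proceed in rounds. At the start of a round, all unclustered points are active. Pick an active point, and find the least integer $i\ge0$ such that its ball of radius $2\ell(i+1)$ contains at most twice as many active points as its ball of radius $2\ell i$. The active points of the inner ball form a cluster. All points of the outer ball become inactive. Repeat until no point is active.

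Since $i\le\log_2n_0$, each cluster has radius at most $\rho$. Each round clusters at least half of the remaining points, so there are at most $2\ell$ rounds. Clusters from the same round are more than $2\ell$ apart. Consequently, **every query lies within distance $\ell$ of at most $2\ell$ clusters.**

The full algorithm discards clusters of coefficient mass at most $\varepsilon/(8\ell)$. It runs Algorithm 1 on each of the others and adds the results, weighted by mass. Appendix A.5 sets the parameters.

**Running time.** Step 4 is the linear system $(I+DD^*)c=D(\varphi-\varphi_S)$, with $O(md^J)$ unknowns. Up to explicit normalizing factors, its entries are computed from derivatives of the kernel $e^{\langle b_\parallel,b'_\parallel\rangle}(1+\langle b_\perp,b'_\perp\rangle)$. In the original dimension $d$, the total time is $O(n)+d\cdot\operatorname{poly}(1/\varepsilon,\log(1/\delta))$.

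## 5. Analysis

Our first result has no dependence on the dimension.

**Theorem 1.** *For every score (1), JetProto with second-order jets runs in polynomial time and returns $\tilde O(\varepsilon^{-6/5})$ prototypes with real labels. They satisfy (2) with probability at least $1-\delta$.*

All proofs are in the Appendix. The theorem applies directly to the classifiers that prototype methods are meant to replace.

**Corollary 1.** *Each of the following holds for the Gaussian kernel, in polynomial time and with probability at least $1-\delta$.*

*(a) The multi-class smoothed nearest neighbor score $\frac1n\sum_i\mathbf y_iK(x,x_i)$, with one-hot labels $\mathbf y_i$, can be matched within $\varepsilon$ in every coordinate and at every $x$ by $\tilde O(\varepsilon^{-6/5})$ prototypes. Each label vector has one nonzero entry. The bound does not depend on the number of classes.*

*(b) A hard-margin SVM with geometric margin $\theta$, scaled to functional margin one, can be matched within $1/2$ at every $x$ by $\tilde O(\theta^{-12/5})$ prototypes and the original offset.*

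In (b), the dimension-free coreset bound gives $O(\theta^{-4})$.

Theorem 1 improves on $\sqrt d/\varepsilon$ once $d$ is well above $\varepsilon^{-2/5}$. Higher jets extend the improvement to smaller dimensions.

**Theorem 2.** *Fix an integer $t\ge1$. For every score (1), JetProto with jets of order at most $t$ runs in polynomial time and returns*

$$\tilde O\Big(\varepsilon^{-1}\max\big\{\varepsilon^{-1/(2t+1)},\ d^{1/2-1/(2t)}\big\}\Big)$$

*prototypes with real labels. They satisfy (2) with probability at least $1-\delta$.*

If $d\ge\varepsilon^{-c}$, choose $t$ with $1/(2t+1)<c/2$. Theorems 1 and 2 together then improve $\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\}$ by a power of $1/\varepsilon$. Both follow from one estimate.

**Theorem 3.** *Run Algorithm 1 with $J$ bounded by a constant, and with $d$, $m$ and the support size of $\mu$ at most $e^\ell$. Let $\sigma^2=\|\mathbb E[y_\perp y_\perp^\top]\|$. With probability at least $1-e^{-\ell}$,*

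$$\sup_{x\in\mathbb R^d}|\hat\varphi(x)-\hat\psi(x)|\lesssim\frac{\sqrt{T+m\sigma^2}}{m}.$$

*Moreover, $|\hat\varphi(x)-\hat\psi(x)|\le e^{-\ell^2/8}$ always holds when $x$ is at distance at least $\ell$ from all points of the cluster.*

Here $\sigma^2\le\rho^2/k$, and $\sigma=0$ if $k=d$. The term $T$ is the ratio between consecutive anchor counts. In the proof, the jets of order $j+1$ bound the side effects of the jets of order $j$, at a cost $m_j/m_{j+1}$. The last level has at most $T$ anchors and needs no further correction.

**Remark 1.** Two standard examples locate Theorem 1.

a) *Every method needs $\Omega(1/\varepsilon)$ prototypes.* Put alternating coefficients $\pm1/n$ on $n=\lfloor1/(3\varepsilon)\rfloor$ widely spaced collinear points. Any approximation changes sign $n-1$ times along the line. There it is a positive function times an exponential sum, so it has at least $n$ terms.

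b) *Learning labels alone can need $\Omega(\varepsilon^{-2})$ prototypes* (compare Phillips & Tai, 2020). Put coefficients $1/d$ on the standard basis, and let $g$ use at most half of these points. The coefficients $r_i$ of $f-g$ satisfy $\|r\|_1\ge1/2$. Let $x$ have coordinates $\pm1/\sqrt d$ with the signs of $r$. Then

$$(f-g)(x)-(f-g)(-x)=2e^{-1}\|r\|_1\sinh(1/\sqrt d)\ge1/(e\sqrt d).$$

This exceeds $2\varepsilon$ when $d<(2e\varepsilon)^{-2}$.

The best dimension-free exponent attainable in polynomial time therefore lies in $[1,6/5]$. We do not determine it.

## Appendix A. Proofs

### A.1. Tools

Below, $g$ is a standard Gaussian vector and $C_0$ is an absolute constant.

**(F1) Matrix Chernoff bound** (Tropp, 2015, Theorem 5.1.1). Let $\bar X$ be the average of $a$ i.i.d. positive semidefinite matrices $X_i$ of dimension $N_0$, with mean $\Sigma$ and norm at most $B$. For $\lambda>0$, except with probability $2N_0e^{-a\lambda/(16B)}$,

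$$\bar X\preceq2\Sigma+\lambda I\qquad\text{and}\qquad\Sigma\preceq2\bar X+\lambda I.$$

This form is trivial for $\lambda>B$. Otherwise it follows by applying the usual bound to $(\Sigma+\lambda)^{-1/2}(X_i+\lambda)(\Sigma+\lambda)^{-1/2}$, which has mean $I$ and norm at most $2B/\lambda$.

**(F2) Matrix Gaussian series** (Tropp, 2015, Theorem 4.1.1). For $N_1\times N_2$ matrices $M_\alpha$,

$$\mathbb E\Big\|\sum_\alpha g_\alpha M_\alpha\Big\|\le\sqrt{2v\ln(N_1+N_2)},\qquad v=\max\Big\{\Big\|\sum_\alpha M_\alpha M_\alpha^*\Big\|,\Big\|\sum_\alpha M_\alpha^*M_\alpha\Big\|\Big\}.$$

**(F3) Dual Sudakov inequality** (Pajor & Tomczak-Jaegermann, 1986). For any seminorm $\|\cdot\|_*$ on $\mathbb R^d$, the Euclidean ball of radius $r$ is covered by at most $\exp(C_0r^2(\mathbb E\|g\|_*)^2/\eta^2)$ seminorm balls of radius $\eta$.

**(F4) Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Suppose a process $(X_x)$ has subgaussian increments for a pseudometric with covering numbers $\mathcal N(\eta)$ and diameter $\Delta$. Then, for $p\ge1$,

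$$\Big\|\sup_{x,x'}|X_x-X_{x'}|\Big\|_{L^p}\le C_0\Big(\int_0^\infty\sqrt{\ln\mathcal N(\eta)}\,d\eta+\sqrt p\,\Delta\Big).$$

We also need a dimension-free bound on jets:

$$\|D_b^j\|\le(1+|b|)^j. \tag{5}$$

To prove it, note that $h\mapsto\kappa_b\,h(\cdot-b)$ is an isometry of $\mathcal F$, as one checks on the functions $e_y$. Differentiation in direction $b$ has norm at most $|b|\sqrt j$ on homogeneous polynomials of degree $j$. For such a polynomial $p$, Taylor's formula gives

$$\|p\kappa_b\|=\|p(\cdot+b)\|\le\sum_{i=0}^j\frac{|b|^i}{i!}\sqrt{\frac{j!}{(j-i)!}}\,\|p\|\le(1+|b|)^j\|p\|.$$

This bounds the adjoint of $D_b^j$ and proves (5).

### A.2. From operator bounds to uniform bounds

**Lemma 1.** *Let $d,m\le e^\ell$. Suppose a linear map $M:\mathcal F\to\mathbb R^m$ satisfies*

$$\|M\|^2\le\Theta,\qquad\sum_{\alpha=1}^d|M(u_\alpha h)|^2\le\Theta\|h\|^2\quad\text{for all polynomials }h. \tag{6}$$

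*Let $\xi$ be uniform on $\{\pm1\}^m$, and let $r=4\ell^2$. Then*

$$\Big\|\sup_{|x|\le r}|\langle\xi,M\kappa_x\rangle|\Big\|_{L^\ell}\lesssim\sqrt\Theta.$$

*Proof.* Scale so that $\Theta=1$. Put $q=6r^2$, and let $e_x^{\le q}$ be the Taylor polynomial of $e_x$ of degree $q$. For $|x|\le r$,

$$\|e_x-e_x^{\le q}\|^2\le\sum_{i>q}r^{2i}/i!\le2^{-q}\le1/m.$$

Since $|\xi|=\sqrt m$, replacing $e_x$ by $e_x^{\le q}$ changes the supremum by at most one.

Let $M_\alpha h=M(u_\alpha h)$, defined on polynomials of degree less than $q$. By (6), $\sum_\alpha M_\alpha^*M_\alpha\preceq I$. The adjoint of multiplication by $u_\alpha$ is $\partial_\alpha$, and $\sum_\alpha u_\alpha\partial_\alpha$ multiplies each monomial by its degree. Hence

$$\sum_\alpha M_\alpha M_\alpha^*\preceq qMM^*\preceq qI.$$

Define a seminorm on $\mathbb R^d$ by $\|v\|_*=\|\sum_\alpha v_\alpha M_\alpha\|$. Cauchy–Schwarz gives $\|v\|_*\le|v|$, and (F2) gives

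$$\omega:=\mathbb E\|g\|_*\le\sqrt{2q\ln\big(m+(d+1)^q\big)}\lesssim1.$$

Fix an integer $1\le a\le r^2$. On the ball $|x|^2\le a$, put $X_x=e^{-a/2}\langle\xi,Me_x^{\le q}\rangle$. For $x,x'$ in this ball,

$$e_x^{\le q}-e_{x'}^{\le q}=\langle x-x',u\rangle\int_0^1e^{\le q-1}_{x'+\lambda(x-x')}\,d\lambda.$$

The integral is a polynomial of degree less than $q$ and of norm at most $e^{a/2}$. Thus $X$ has subgaussian increments for the pseudometric $\|x-x'\|_*$.

By (F3) and the volume bound, the covering numbers satisfy

$$\ln\mathcal N(\eta)\le\min\big\{C_0r^2\omega^2/\eta^2,\ d\ln(3r/\eta)\big\}\qquad(0<\eta\le r),$$

and $\mathcal N(\eta)=1$ for $\eta>r$. Use the second bound below $r/d$ and the first above it. The entropy integral is then $O(r+r\omega\ln d)\lesssim1$.

The diameter is at most $2r$, and $\|X_0\|_{L^\ell}=O(\sqrt\ell)$. So (F4) gives $\|\sup_x|X_x|\|_{L^\ell}\lesssim1$. Finally, $e^{-|x|^2/2}\le\sqrt e\,e^{-a/2}$ on the shell $a-1\le|x|^2\le a$. Summing over the $r^2$ shells proves the lemma. ∎

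### A.3. The regression satisfies the operator bounds

Assume the hypotheses of Theorem 3. For a sample $A$, write

$$C_j^A=\frac1{|A|}\sum_{b\in A}(D_b^j)^*D_b^j.$$

By (5), each summand has norm $\lesssim1$. All possible summands are supported on one subspace of dimension $e^{O(\ell)}$. Apply (F1), with $\lambda=16B\ell^3/a$, to each of these averages and to the average of $y_\perp y_\perp^\top$ over $S$. We obtain an event $\mathcal E$ of probability at least $1-e^{-\ell^2}$ on which

$$C_j^A\lesssim C_j^{A'}+\Big(\frac1{|A|}+\frac1{|A'|}\Big)I,\qquad\Big\|\sum_{y\in S}y_\perp y_\perp^\top\Big\|\lesssim m\sigma^2+1. \tag{7}$$

The first inequality is in the semidefinite order. It holds for all $j\le J$ and all $A,A'\in\{S,A_0,\dots,A_J\}$.

Define

$$N=D^*D,\qquad R=(I+N)^{-1},\qquad Vh=(\langle h,\kappa_y\rangle)_{y\in S}.$$

The operator $R$ is a self-adjoint contraction. It commutes with $P_1$ and is the identity on the kernel of $P_1$.

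**Lemma 2.** *On $\mathcal E$, the map $M=VR$ satisfies (6) with $\Theta\lesssim T+m\sigma^2$.*

*Proof.* Write $M=V(I-P_1)+VRP_1$. We treat the two terms separately. We also split the sum in (6) into head coordinates and tail coordinates. Fix one of these two groups, and let all sums over $\alpha$ range over it. Put $P=P_1$ for the head and $P=P_0$ for the tail. Counting tail degrees gives

$$P_1(u_\alpha h)=u_\alpha Ph. \tag{8}$$

Since $V$ evaluates functions at points of norm at most $\rho$,

$$\sum_\alpha|V(u_\alpha h)|^2\le\rho^2|Vh|^2. \tag{9}$$

We apply (8) and (9) only to finite sums of polynomials times exponentials. These remain in $\mathcal F$ after multiplication by $u_\alpha$.

*Step 1: the term $V(I-P_1)$.* The matrix $V(I-P_0)V^*$ has entries $\langle y_\perp,y'_\perp\rangle\,\Gamma(y,y')$, where

$$\Gamma(y,y')=e^{-(|y|^2+|y'|^2)/2}\,e^{\langle y_\parallel,y'_\parallel\rangle}\sum_{i\ge1}\frac{\langle y_\perp,y'_\perp\rangle^{i-1}}{i!}.$$

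The matrix $\Gamma$ is positive semidefinite, with diagonal entries at most one. Entrywise multiplication by such a matrix does not increase the operator norm. By (7),

$$\|V(I-P_1)\|^2\le\|V(I-P_0)\|^2\lesssim m\sigma^2+1.$$

By (8) and (9),

$$\sum_\alpha|V(I-P_1)(u_\alpha h)|^2\le\rho^2|V(I-P)h|^2\lesssim(m\sigma^2+1)\|h\|^2.$$

*Step 2: operator norms for the corrected term.* Compare $S$ with $A_0$ in (7). Both have size $m$, so

$$|Vv|^2\lesssim\langle v,(I+N)v\rangle\qquad\text{for }v\in P_1\mathcal F.$$

For $v=RP_1h$, the right side is at most $\|h\|^2$. For $v=RD^*z$, it equals $\langle z,DRD^*z\rangle\le|z|^2$. Therefore

$$\|VRP_1\|\lesssim1,\qquad\|VRD^*\|\lesssim1. \tag{10}$$

*Step 3: moving $u_\alpha$ past $R$.* Consider the regression with every jet order lowered by one:

$$N'=\sum_{j=1}^J\sum_{b\in A_j}P(D_b^{j-1})^*D_b^{j-1}P,\qquad w=(I+N')^{-1}Ph.$$

The function $w$ lies in $P\mathcal F$ and does not depend on $\alpha$. Since $w=Ph-N'w$, it is a finite sum of polynomials times exponentials. Also,

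$$\|w\|^2+\sum_{j=0}^{J-1}m_{j+1}\big\langle w,C_j^{A_{j+1}}w\big\rangle=\langle w,Ph\rangle\le\|h\|^2. \tag{11}$$

From the definition of jets,

$$(D_b^j)^*D_b^jv=e^{-|b|^2}e_b(u)\sum_{|\nu|=j}\partial^\nu v(b)\frac{u^\nu}{\nu!}.$$

The Leibniz rule gives $\partial^\nu(u_\alpha w)(b)=b_\alpha\partial^\nu w(b)+\nu_\alpha\partial^{\nu-1_\alpha}w(b)$, where $1_\alpha$ is the unit multi-index. Substituting,

$$(D_b^j)^*D_b^j(u_\alpha w)=b_\alpha(D_b^j)^*D_b^jw+u_\alpha(D_b^{j-1})^*D_b^{j-1}w.$$

The last term is absent when $j=0$.

By (8), $u_\alpha w\in P_1\mathcal F$. Apply $P_1$ to the last display, use (8) again, and sum over all anchors. This gives

$$N(u_\alpha w)=D^*c_\alpha+u_\alpha N'w,\qquad c_\alpha=(b_\alpha D_b^jw)_{0\le j\le J,\ b\in A_j}.$$

Hence $(I+N)(u_\alpha w)=u_\alpha Ph+D^*c_\alpha$. Applying $R$ yields the key identity

$$RP_1(u_\alpha h)=u_\alpha w-RD^*c_\alpha. \tag{12}$$

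*Step 4: summing over coordinates.* Combine (12) with (9), (10) and $\sum_\alpha b_\alpha^2\le\rho^2$:

$$\sum_\alpha|VRP_1(u_\alpha h)|^2\lesssim m\langle w,C_0^Sw\rangle+\sum_{j=0}^Jm_j\big\langle w,C_j^{A_j}w\big\rangle. \tag{13}$$

For $j<J$ we have $m_{j+1}\le m_j\le Tm_{j+1}$. Compare $A_j$ with $A_{j+1}$ in (7), and then use (11):

$$m_j\big\langle w,C_j^{A_j}w\big\rangle\lesssim T\Big(m_{j+1}\big\langle w,C_j^{A_{j+1}}w\big\rangle+\|w\|^2\Big)\le T\|h\|^2.$$

For $j=J$, the same bound follows from $m_J\le T$, (5) and $\|w\|\le\|h\|$. The term involving $S$ is bounded exactly as the term involving $A_0$. So (13) is $\lesssim T\|h\|^2$. Together with Step 1 and (10), this proves the lemma. ∎

### A.4. Proof of Theorem 3

*Distant queries.* The Gaussian factor in (3) is

$$\exp\Big(-\tfrac12|x_\parallel-b_\parallel|^2-\tfrac12|x_\perp|^2-\tfrac12|b_\perp|^2\Big)\le e^{-|x-b|^2/4}.$$

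The bracket in (3) has absolute value at most $2(2+\rho|x|)|x|^j$, and $|x|\le\rho+|x-b|$. There are at most $(J+1)e^\ell$ anchors. If $x$ is at distance at least $\ell$ from the cluster, then also $|\hat\varphi(x)|,|\hat\varphi_S(x)|\le e^{-\ell^2/2}$.

For sufficiently large $\ell$, these terms sum to at most $e^{-\ell^2/8}$. This proves the second claim. Since $e^{-\ell^2/8}\le1/m$ and $r=4\ell^2\ge\rho+\ell$, it also covers all $|x|>r$ in the first claim.

*Nearby queries.* The ridge solution satisfies $D^*c=(I-R)(\varphi-\varphi_S)$. Therefore

$$\hat\varphi(x)-\hat\psi(x)=\langle\varphi-\varphi_S,R\kappa_x\rangle.$$

The operator $R$ is independent of $S$. Conditionally on the anchors, the right side is a centered empirical process. Symmetrization (Ledoux & Talagrand, 1991, Lemma 6.3) gives

$$\Big\|\sup_{|x|\le r}|\hat\varphi(x)-\hat\psi(x)|\Big\|_{L^\ell}\le\frac2m\Big\|\sup_{|x|\le r}|\langle\xi,VR\kappa_x\rangle|\Big\|_{L^\ell},$$

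where the labels $s$ have been absorbed into the independent signs $\xi$.

On $\mathcal E$, Lemmas 1 and 2 bound the conditional $L^\ell$ norm of the last supremum by $\lesssim\sqrt{T+m\sigma^2}$. Off $\mathcal E$, the supremum is at most $m$, so it contributes at most $m(e^{-\ell^2})^{1/\ell}\le1$. Markov's inequality for the $\ell$-th moment completes the proof. ∎

### A.5. Proofs of Theorems 1 and 2 and Corollary 1

Let $\Lambda\ge1$ be the factor hidden in Theorem 3. For a retained cluster of coefficient mass $w$, we aim for normalized error $\eta=\varepsilon/(8\ell w)<1$.

*Parameters for Theorem 1.* Take $m=T^3$ and $k=\min\{d,T^2\}$. Then $J=2$, $m_1=T^2$, $m_2=T$ and $m\sigma^2\le\rho^2T$. The error is at most $2\Lambda\rho T^{-5/2}$. This is at most $\eta$ for $T=\lceil(2\Lambda\rho/\eta)^{2/5}\rceil$. By (4), the cluster uses $O(T^3)=\tilde O(\eta^{-6/5})$ prototypes.

*Parameters for Theorem 2.* Take $k=d$, so that $\sigma=0$, and

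$$T=\Big\lceil\max\big\{2,\ d^{1-1/t},\ (2\Lambda/\eta)^{2/(2t+1)}\big\}\Big\rceil,\qquad m=\big\lceil\Lambda\sqrt T/\eta\big\rceil.$$

Then $m\le T^{t+1}$, so $J\le t$, and the error is at most $\eta$. For $1\le j\le J$, the minimality of $J$ gives $m_j\le2m/T^j$. Also $d^{j-1}\le T^j$. So (4) is

$$O(m)=\tilde O\big(\eta^{-1}\max\{\eta^{-1/(2t+1)},\ d^{1/2-1/(2t)}\}\big).$$

In both cases $m\le e^\ell$ when the constant in $\ell$ is large enough, so Theorem 3 applies.

*Combining the clusters.* The masses sum to at most one, and $w^a\le w$ for $a\ge1$. The prototype counts therefore add up to the stated bounds.

Except with probability $n_0e^{-\ell}\le\delta/2$, every cluster has weighted uniform error at most $\varepsilon/(8\ell)$. This includes the discarded clusters. At any query, the at most $2\ell$ nearby clusters contribute at most $\varepsilon/4$. The distant clusters contribute at most $e^{-\ell^2/8}\le\varepsilon/4$ in total. Preprocessing contributes at most $\varepsilon/4$, except with probability $\delta/2$. We choose $\tau$ so that the finite differences contribute at most $\varepsilon/4$. This proves (2), and hence Theorems 1 and 2. ∎

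*Corollary 1(a).* Let $w_c$ be the frequency of class $c$. Classes with $w_c\le\varepsilon$ need no prototypes. There are at most $1/\varepsilon$ others. Apply Theorem 1 to each normalized class score, with accuracy $\varepsilon/(2w_c)$ and failure probability $\delta\varepsilon$. The total count is $\tilde O(\varepsilon^{-6/5}\sum_cw_c^{6/5})=\tilde O(\varepsilon^{-6/5})$. ∎

*Corollary 1(b).* By the optimality conditions of the hard-margin SVM, its coefficients have total absolute value $\theta^{-2}$. Multiply its kernel sum by $\theta^2$, apply Theorem 1 with $\varepsilon=\theta^2/2$, and scale back. ∎
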